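\documentclass[nofootinbib,aps,11pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{Proposition}[definition]{Proposition}
\newtheorem{Lemma}[definition]{Lemma}
\newtheorem{Theorem}[definition]{Theorem}
\newtheorem{Corollary}[definition]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cTbar}{\overline{\cal T}}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\Box$\medskip}
\newenvironment{proofof}[1]{\noindent\textbf{Proof of #1~}}{\hfill$\Box$\medskip}

\begin{document}

\title{A Decidability Threshold for One-Shot, One-Way Multiparty State Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how closely an algorithm can estimate the entanglement cost of merging a single copy of a state held by $m$ senders. The cost is the net one, so any amount of entanglement may be borrowed and returned. For one-way protocols, in which the receiver sends no messages, consider the task of distinguishing states that can be merged exactly at a given cost from states that cannot be merged with trace-norm error $\epsilon\le 1$ even with $\Delta\geq 0$ more ebits per sender. We show that this task passes from undecidable to decidable at $\Delta=\log(m/2\epsilon)+O(\epsilon)$, uniformly in $m$. Above the threshold, it is solved by the min-entropy conditions of Dutil and Hayden. Below it, no computable criterion can take their place. When the receiver is allowed to reply, we prove the weaker statement that a gap linear in $m$ in the total cost remains undecidable.
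\end{abstract}
\maketitle

\section{Introduction}

Coding theorems in quantum information theory replace an optimization over protocols by a formula. For state merging, in which senders transfer their shares of a state to a receiver using entanglement and classical communication, the formula for many independent copies is a conditional von Neumann entropy \cite{HOW}. For a single copy, Berta \cite{Berta} found bounds in terms of min-entropies, and Dutil and Hayden \cite{DH} extended the direct part to $m$ senders. They proved that merging with error $\epsilon$ is possible whenever the costs $E_i$ satisfy
\begin{equation}\label{eq:DH}
\sum_{i\in\cT}E_i\ \geq\ -H_{\min}(\psi^{\cT R}|\psi^R)+4\log(1/\epsilon)+2m+8
\end{equation}
for every nonempty set $\cT$ of senders, and asked whether better entropies could be used on the right hand side.

There has since been much progress on that question. Colomer and Winter \cite{CW} showed that the entropies can be smoothed independently, with an error that carries a factor exponential in $m$. (See also \cite{CGB,Sen}.) For one sender, partially smoothed entropies determine the cost up to a small change in the error and a logarithmic correction \cite{ABJT}, and error and strong converse exponents have been studied in \cite{BCY,BCRT}. Yamasaki and Murao \cite{YM} gave bounds for exact merging. The general one-shot bounds in these works all leave a gap between achievability and converse. One might hope to close it by a better choice of formula, and an example on which one particular entropy is loose does not exclude this.

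In this paper we prove a limitation that applies to every computable formula. For one-way protocols and $\epsilon\leq1$, no algorithm can distinguish exact merging at a given cost from failure to merge with error $\epsilon$ at an extra cost of $\Delta$ ebits per sender, if $0\leq\Delta\leq\log(m/2\epsilon)-\epsilon$. We also sharpen the analysis of random measurements to show that the min-entropies in eq.~(\ref{eq:DH}) do make this distinction once $\Delta>\log(m/2\epsilon)+O(\epsilon)$. It follows, for instance, that the cost of exact one-way merging cannot be computed to within any additive constant, even for one sender. These statements use the definition of cost in \cite{DH}, which counts the net entanglement consumed and does not limit the amount borrowed.

The closest earlier results concern unital channels. For a state obtained from such a channel, exact merging without entanglement is possible when the channel is a mixture of unitaries \cite{GW,SVW}, a property that is NP-hard to detect \cite{LW}. If entanglement is borrowed and fully returned, the corresponding property is factorization through a matrix algebra, which Haagerup and Musat \cite{HM} linked to the Connes embedding problem. Those results concern net cost zero. We need states that remain hard to merge when the senders are given an arbitrarily large surplus of entanglement.

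Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, which has also been applied to zero-error communication \cite{BMZ}. The reduction follows the plan of Guruswami, Raghavendra, Saket and Wu \cite{GRSW} and of Bri\"et, Regev and Saket \cite{BRS}, who encode a game in a linear subspace and test its vectors with a norm. It uses Khot's device of adding dummy questions \cite{Khot}, which Culf, Mastel, Paddock and Spirig \cite{CMPS} have adapted to entangled players. The Marchenko--Pastur constant that we meet at zero cost appears in the rounding algorithm of Bandeira, Kennedy and Singer \cite{BKS}. The main work here is to carry out the reduction for rectangular matrix coefficients, uniformly in their size and shape, and to match the outcome with a multiparty protocol.

\textbf{Structure of the paper:} Section~\ref{sec:defs} states the results. Section~\ref{sec:cond} translates merging into a question about singular values, and Section~\ref{sec:random} analyzes random measurements. Section~\ref{sec:states} associates states with a Turing machine and merges one of them if the machine halts. Section~\ref{sec:sound} treats machines that do not halt. Section~\ref{sec:limits} proves the threshold theorem and gives consequences, including one for two-way protocols. Standard material is collected in the appendices.

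\textbf{Notation:} All spaces are finite dimensional, and $\log$ has base two. We write $\Phi^K$ for the maximally entangled state of Schmidt rank $K$. A set $\cT\subseteq\{1,\ldots,m\}$, with complement $\cTbar$, also stands for the system $\bigotimes_{i\in\cT}C_i$. The min-entropy $H_{\min}(\psi^{\cT R}|\psi^R)$ is $-\log\lambda$ for the least $\lambda$ with $\psi^{\cT R}\leq\lambda\,I\otimes\psi^R$. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a matrix $X$ with $n$ columns, we put $|X|=\sqrt{X^\dag X}$ and
\[
\|X\|_{(p)}:=\Big(\frac1n\Tr|X|^p\Big)^{1/p}.
\]

\section{Definitions and Main Result}\label{sec:defs}

Senders $C_1,\ldots,C_m$ and a receiver $B$ (Bob) share a state purified by a reference $R$. We use the definition of merging from \cite{DH}.

\begin{definition}[Merging]
A merging protocol for a pure state $\psi^{C_1\ldots C_mBR}$ consists of local operations and classical communication (LOCC) among the senders and Bob. Sender $i$ initially shares $\Phi^{K_i}$ with Bob. The target $\Psi$ consists of $\psi$, with all the $C_i$ now held by Bob, and a state $\Phi^{L_i}$ between each sender $i$ and Bob. If the output is $\rho$, the \emph{error} is $\|\rho-\Psi\|_1$ and the \emph{overlap} is $f=\bra\Psi\rho\ket\Psi$. The \emph{cost} of sender $i$ is $\log\kappa_i$, where $\kappa_i=K_i/L_i$. The protocol is \emph{one-way} if Bob sends no messages.
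\end{definition}

The senders in a one-way protocol may talk to each other, although in the protocols we construct they do not. Measuring the projector onto $\Psi$ shows that the error is at least $2(1-f)$.

\begin{definition}[The Decision Problem]
Fix $m\geq1$, $\Delta\geq0$ and $\epsilon>0$. An input to $\mathrm{Merge}(m,\Delta,\epsilon)$ is a state $\psi^{C_1\ldots C_mBR}$ with algebraic amplitudes, together with numbers $E_i$ for which $2^{E_i}$ is rational. The answer is
\begin{itemize}
\item \emph{yes}, if some one-way protocol with costs at most $E_i$ has error zero;
\item \emph{no}, if every one-way protocol with costs at most $E_i+\Delta$ has error greater than $\epsilon$.
\end{itemize}
The problem is decidable if some algorithm answers correctly on all inputs of these two kinds.
\end{definition}

\begin{Theorem}[The Threshold]\label{thm:main}
There is an absolute constant $\gamma$ such that, for all $m\geq1$, $\Delta\geq0$ and $0<\epsilon\leq1$, the problem $\mathrm{Merge}(m,\Delta,\epsilon)$ is
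\[
\text{undecidable if }\ \Delta\leq\log\frac{m}{2\epsilon}-\epsilon,
\qquad
\text{decidable if }\ \Delta>\log\frac{m}{2\epsilon}+\gamma\epsilon .
\]
In the second case, it suffices to test whether $\sum_{i\in\cT}E_i\geq-H_{\min}(\psi^{\cT R}|\psi^R)$ for all $\cT$.
\end{Theorem}

The first half rests on a family of examples. To describe them, let $\nu_\kappa$ be the Marchenko--Pastur law: the limiting eigenvalue distribution of $T^\dag T$, where $T$ is a $K\times L$ Gaussian matrix with entries of variance $1/K$ and $K/L\to\kappa$. Put
\[
\mu(\kappa):=\int\sqrt w\,d\nu_\kappa(w).
\]
This function is continuous and nondecreasing, and (see Appendix~\ref{app:MP})
\begin{equation}\label{eq:mu}
\mu(1)=\frac8{3\pi},\qquad \mu(\kappa)\leq1-\frac1{8\kappa}\quad\text{for }\kappa\geq1 .
\end{equation}
Given a one-sender state $\psi^{CBR}$, we regard $\psi^{\otimes m}$ as an $m$-sender state in which each sender holds one copy of $C$.

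\begin{Theorem}[The Examples]\label{thm:states}
From a Turing machine ${\cal M}$ and a rational $\delta\in(0,1)$, one can compute a finite, possibly empty, list of pure states $\psi^{CBR}$ with algebraic amplitudes and $H_{\min}(\psi^{CR}|\psi^R)=0$, such that:
\begin{enumerate}
\item[(a)] If ${\cal M}$ halts, some state in the list has a one-way protocol with error zero and $K/L\leq1+\delta$.
\item[(b)] If ${\cal M}$ does not halt, then for every $\psi$ in the list, every $m$ and all $K_i,L_i$, the overlap of a protocol for $\psi^{\otimes m}$ satisfies
\[
f\leq\prod_{i=1}^m b(\kappa_i)^2\ \text{ for one-way protocols},\qquad
f\leq\prod_{i=1}^m\sqrt{\kappa_i}\,b(\kappa_i)\ \text{ for all protocols},
\]
where $b(\kappa):=\min\{\sqrt\kappa,\ \mu(\kappa)+\delta\}$.
\end{enumerate}
\end{Theorem}

\section{Conditions for Merging in Terms of Singular Values}\label{sec:cond}

Restrict $R$ to the support of $\psi^R$, of dimension $D$, and let $\phi^{\hat RR}$ be a purification with $\dim\hat R=D$. Then $\ket\psi=(V\otimes I^R)\ket\phi$ for an isometry
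\[
V=\sum_{\mathbf c}\ket{\mathbf c}\otimes M_{\mathbf c},\qquad \mathbf c=(c_1,\ldots,c_m),\quad M_{\mathbf c}:\hat R\to B .
\]
Moving the indices in $\cT$ to the input gives $V_\cT:=\sum_{\mathbf c}\ket{\mathbf c_{\cTbar}}\bra{\mathbf c_\cT}\otimes M_{\mathbf c}$. Its nonzero squared singular values are the nonzero eigenvalues of $(\psi^R)^{-1/2}\psi^{\cT R}(\psi^R)^{-1/2}$, so
\begin{equation}\label{eq:flat}
\|V_\cT\|_\infty^2=2^{-H_{\min}(\psi^{\cT R}|\psi^R)} .
\end{equation}

Any Kraus operator of sender $i$ has the form $P^i=\sum_c\bra c\otimes(T^i_c)^{\mathsf T}$, with $K_i\times L_i$ matrices $T^i_c$. Let $K$, $L$ and $\kappa$ be the products of the $K_i$, $L_i$ and $\kappa_i$, and let $\ket\xi=\ket\phi\ket{\Phi^L}$. Transposing onto Bob's side, we find
\begin{equation}\label{eq:F}
(P^1\otimes\cdots\otimes P^m)\ket\psi\ket{\Phi^K}=\kappa^{-1/2}F\ket\xi,\qquad
F:=\sum_{\mathbf c}M_{\mathbf c}\otimes T^1_{c_1}\otimes\cdots\otimes T^m_{c_m}.
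\end{equation}
Here $F$ acts on $\hat R$ and on Bob's half of $\Phi^L$. The target is $V\ket\xi$, so the question is how close $F$ can be made to a multiple of an isometry.

\begin{Proposition}\label{prop:direct}
Let $(T^1_c)_c,\ldots,(T^m_c)_c$ be independent random families with $\E\,T^i_c(T^i_{c'})^\dag=\delta_{cc'}I/\kappa_i$. If $\E F^\dag F=I$ and $\E|F|\geq(1-d)I$, then there is a one-way protocol with error at most $4d$.
\end{Proposition}

\begin{proof}
The first hypothesis says that $\kappa_i\,\E(P^i)^\dag P^i=I$, so the operators $\sqrt{\kappa_i}P^i$ define an instrument. On learning the outcomes, Bob undoes the partial isometry in the polar decomposition of $F$ and applies $V$. Before this last step, the average state is
\[
\E\,|F|\xi|F|=S\xi S+\E\,(|F|-S)\xi(|F|-S),\qquad S:=\E|F| .
\]
We have $S^2\leq\E|F|^2=I$, so $(1-d)I\leq S\leq I$. The second term above is positive, with trace $1-\bra\xi S^2\ket\xi\leq2d$. The first satisfies
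\[
\|S\xi S-\xi\|_1\leq\|(I-S)\ket\xi\|\;\|(I+S)\ket\xi\|\leq2d .
\]
The completeness relations and the output depend on finitely many expectations. By Carath\'eodory's theorem, applied to one sender at a time, the instruments can be taken to have finitely many outcomes.
\end{proof}

\begin{Proposition}\label{prop:converse}
Suppose that $\psi^R$ is maximally mixed and that, for given $K_i,L_i$, every $F$ of the form (\ref{eq:F}) satisfies $\|F\|_{(1)}\leq b\|F\|_{(2)}$. Then one-way protocols have $f\leq b^2$. If in addition $\dim B=D$, then all protocols have $f\leq b\sqrt\kappa$.
\end{Proposition}

\begin{proof}
The state $\xi$ is now maximally entangled. In a one-way protocol, condition on a product Kraus operator of the senders. The systems not held by Bob are then in the state $(F^\dag F)^{\mathsf T}/\Tr F^\dag F$, which he cannot change. In the target they are maximally mixed. The fidelity between these two marginals is $\|F\|_{(1)}/\|F\|_{(2)}$, so $f\leq b^2$ by monotonicity of the fidelity.

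A general protocol has Kraus operators $P^1_j\otimes\cdots\otimes P^m_j\otimes B_j$. Let $F_j=U_j|F_j|$ be the corresponding operators (\ref{eq:F}), put $Y_j=V^\dag B_j$, and let $\tau=\Tr/(DL)$. Then $f=\kappa^{-1}\sum_j|\tau(Y_jF_j)|^2$. Two applications of the Cauchy--Schwarz inequality give
\[
|\tau(Y_jF_j)|^2\leq\|F_j\|_{(1)}\,\tau(Y_jF_jU_j^\dag Y_j^\dag)\leq b\,\|Y_jF_j\|_{(2)}\,\|F_j\|_{(2)}\|Y_j^\dag\|_{(2)} .
\]
Trace preservation on the actual input gives $\sum_j\|Y_jF_j\|_{(2)}^2\leq\kappa$. If Bob's input, of dimension $DK$, is replaced by an independent maximally mixed state, outcome $j$ has probability
\[
\kappa^{-1}\|F_j\|_{(2)}^2\,\frac{\Tr B_j^\dag B_j}{DK}\ \geq\ \kappa^{-2}\|F_j\|_{(2)}^2\|Y_j^\dag\|_{(2)}^2 .
\]
These probabilities also sum to one. Cauchy--Schwarz over $j$ now yields $f\leq\kappa^{-1}b\cdot\kappa^{1/2}\cdot\kappa$.
\end{proof}

We will measure costs against min-entropies using the \emph{slack}
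\[
s(\cT):=\sum_{i\in\cT}\log\kappa_i+H_{\min}(\psi^{\cT R}|\psi^R).
\]

\begin{Proposition}[Compare to the converse in \cite{YM}]\label{prop:exact}
A protocol with error zero has $s(\cT)\geq0$ for all $\cT$.
\end{Proposition}

\begin{proof}
Operators on $R$ commute with the protocol, so it also merges $(D\psi^R)^{-1/2}\ket\psi$ exactly. Consider the cut separating $R$ and the senders in $\cT$ from everyone else. The largest squared Schmidt coefficient is initially $\|V_\cT\|_\infty^2/(D\prod_{i\in\cT}K_i)$ and finally $1/(D\prod_{i\in\cT}L_i)$. It cannot decrease under LOCC \cite{Nielsen}. Now use eq.~(\ref{eq:flat}).
\end{proof}

\section{One-Shot Merging by Gaussian Measurements}\label{sec:random}

We use a Gaussian version of the random measurements of \cite{HOW,DH}. Proposition~\ref{prop:direct} averages over outcomes before taking a norm, which makes the error linear in $2^{-s(\cT)}$.

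\begin{Proposition}\label{prop:random}
Let $\psi^{C_1\ldots C_mBR}$ be any pure state.
\begin{enumerate}
\item[(a)] For all $K_i,L_i$, there is a one-way protocol with error at most $2\sum_{\cT\neq\emptyset}2^{-s(\cT)}$.
\item[(b)] Suppose that the rational numbers $\kappa_i$ give $s(\cT)\geq\Delta|\cT|$ for all $\cT$, and that $\theta:=m2^{-\Delta}\leq1$. Then there is a one-way protocol with these ratios and error at most $\theta/2+\gamma_0\theta^2$, where $\gamma_0$ is an absolute constant.
\end{enumerate}
\end{Proposition}

Let the entries of all the $T^i_c$ be independent centered complex Gaussians of variance $1/K_i$. Then $\E\,T^i_c(T^i_{c'})^\dag=\delta_{cc'}I/\kappa_i$, and $W:=F^\dag F$ has mean $I$. We need its central moments, which we bound by a multiparty form of an argument of Buchholz \cite{Buchholz}.

\begin{Lemma}\label{lem:moments}
We have $\|\E(W-I)^2\|_\infty\leq\sum_{\cT\neq\emptyset}2^{-s(\cT)}$. Under the hypothesis of part (b), put $\lambda=2^{-\Delta}$ and
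\[
n_0=n_1=1,\quad n_2=1+\lambda,\quad n_3=1+3\lambda+\lambda^2,\quad n_4=1+6\lambda+6\lambda^2+\lambda^3 .
\]
Then for $p\leq4$, as all $L_i\to\infty$ with the $\kappa_i$ fixed,
\begin{equation}\label{eq:moments}
\|\E(W-I)^p\|_\infty\leq\sum_{j=0}^p(-1)^{p-j}\binom pj n_j^{\,m}+o(1).
\end{equation}
\end{Lemma}

\begin{proof}
Apply Wick's formula to the word $W^p=F^\dag F\cdots F^\dag F$. A term is specified by a pairing $\mathfrak p_i$ of the letters $F$ with the letters $F^\dag$ for each sender $i$. It equals $\prod_iw_i(\mathfrak p_i)\,N_{\mathfrak p}\otimes I$. Here $N_{\mathfrak p}$ is the sum of the products $M^\dag M\cdots M^\dag M$ with the $i$th indices identified according to $\mathfrak p_i$, and the scalar $w_i(\mathfrak p_i)$ comes from the Gaussian matrices.

Call a pair \emph{reversed} if its $F$ lies to the left of its $F^\dag$, and let $r(\mathfrak p_i)$ count the reversed pairs. For a noncrossing pairing, removing adjacent pairs one by one gives $w_i(\mathfrak p_i)=\kappa_i^{-r(\mathfrak p_i)}$. For a crossing pairing, $w_i(\mathfrak p_i)\to0$ by the usual genus expansion. The sum of $\lambda^{r}$ over noncrossing pairings is the Narayana polynomial $n_p$. (See \cite{MS} for both facts.)

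To bound $N_{\mathfrak p}$, read the word from right to left, storing each index in a register from its first occurrence until its second. Up to identity factors and permutations of the registers, a letter $F$ acts as $V_\cT$ and a letter $F^\dag$ as $V_\cT^\dag$, where $\cT$ is the set of senders for which that letter is in a reversed pair. Thus $\|N_{\mathfrak p}\|_\infty$ is at most the product of the $2p$ corresponding norms $\|V_\cT\|_\infty$.

Call a copy of $W$ \emph{isolated} if every sender pairs its two letters with each other. Since $V^\dag V=I$, deleting an isolated copy changes neither the value of a term, nor its crossings, nor its reversed pairs. By inclusion--exclusion, $\E(W-I)^p$ is the sum of the terms with no isolated copy.

For $p=2$ there are no crossings. The remaining terms are indexed by the nonempty set $\cT$ of senders who pair the two middle letters, and have norm at most $\|V_\cT\|_\infty^2/\prod_{i\in\cT}\kappa_i=2^{-s(\cT)}$. Under the hypothesis of part (b), $\|V_\cT\|_\infty^2\leq\prod_{i\in\cT}\lambda\kappa_i$, so for any $p$ a term whose pairings are all noncrossing has norm at most $\prod_i\lambda^{r(\mathfrak p_i)}$. Summing these bounds by the same inclusion--exclusion gives eq.~(\ref{eq:moments}).
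\end{proof}

\begin{proofof}{Proposition~\ref{prop:random}}
For $y\geq-1$, we have
\[
\sqrt{1+y}\geq1+\frac y2-\frac{y^2}2,\qquad
\sqrt{1+y}\geq1+\frac y2-\frac{y^2}8+\frac{y^3}{16}-\frac{5y^4}{16}.
\]
For $y\geq0$ these follow from Taylor's theorem. For $y<0$, all nonconstant terms of the binomial series are negative, and the tails are bounded by comparison with $y=-1$.

Substitute $W-I$ for $y$. The first inequality allows $d=\frac12\sum_{\cT\neq\emptyset}2^{-s(\cT)}$ in Proposition~\ref{prop:direct}, proving (a). For (b), note that $n_j^{\,m}=1+\binom j2\theta+O(\theta^2)$ for $j\leq4$, uniformly in $m$. The sum in eq.~(\ref{eq:moments}) is a $p$th finite difference in $j$. It therefore equals $\theta+O(\theta^2)$ for $p=2$, and $O(\theta^2)$ for $p=3,4$. For large $L_i$, the second inequality allows $d=\theta/8+O(\theta^2)$.
\end{proofof}

\section{From Turing Machines to States}\label{sec:states}

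\subsection{Review of projection games}

In a \emph{projection game}, two players receive questions $q$ and $u$ drawn from a rational joint distribution. The first answers with $\alpha$ in a nonempty set ${\cal A}_q$, the second with $\beta$, and they win if $\beta=\pi_{qu}(\alpha)$ for a prescribed map $\pi_{qu}$. The \emph{value} is the supremum of the winning probability over entangled strategies. A \emph{solution} consists of projective measurements $\{P_{q\alpha}\}_\alpha$ and $\{Q_{u\beta}\}_\beta$ on a common nonzero finite dimensional space, such that
\begin{equation}\label{eq:solution}
\sum_{\alpha:\,\pi_{qu}(\alpha)=\beta}P_{q\alpha}=Q_{u\beta}
\end{equation}
whenever $(q,u)$ has positive probability. The next lemma is a known consequence of $\mathrm{MIP}^*=\mathrm{RE}$ and parallel repetition. Appendix~\ref{app:games} derives it in the form we need.

\begin{Lemma}\label{lem:game}
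From ${\cal M}$ and a rational $\omega>0$, one can compute a projection game, with $q$ uniformly distributed, which has a solution if ${\cal M}$ halts and has value at most $\omega$ otherwise.
\end{Lemma}

\subsection{The construction}

The construction has parameters $\omega,J,N,k$, which are fixed in Section~\ref{sec:sound}. Take the game of Lemma~\ref{lem:game} and let $t=\max_q|{\cal A}_q|$. Define two matrices acting on vectors indexed by the pairs $(q,\alpha)$:
\begin{align*}
(\mathsf Ax)_{q\alpha}&:=\E_{u|q}\,\E_{q'|u}\sum_{\alpha':\ \pi_{q'u}(\alpha')=\pi_{qu}(\alpha)}x_{q'\alpha'},\\
(\mathsf Cx)_{q\alpha}&:=\E_{u|q}\sum_{\alpha'\neq\alpha:\ \pi_{qu}(\alpha')=\pi_{qu}(\alpha)}x_{q\alpha'} .
\end{align*}
Both are symmetric, since $q$ is uniform. Their entries are nonnegative and rational, and their row sums are at most $t$. Hence their operator norms are at most $t$.

Now index vectors by pairs $(v,a)$, where $v=(q_1,\ldots,q_J)$ and $a\in{\cal A}_{q_1}\times\cdots\times{\cal A}_{q_J}$. Let $n$ be the number of such pairs. With $\mathsf A_j$ and $\mathsf C_j$ acting on position $j$, set
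\[
\bar{\mathsf A}:=\frac1J\sum_j\mathsf A_j,\qquad\bar{\mathsf C}:=\frac1J\sum_j\mathsf C_j,\qquad\mathsf S:=\bar{\mathsf A}-\bar{\mathsf C}.
\]
These matrices also act on families $X=(X_{va})$ of $K\times L$ matrices. We call $X$ \emph{consistent} if $\mathsf SX=X$, and we use the inner product
\[
\langle X,Y\rangle:=\E_v\sum_a\frac1L\Tr X_{va}^\dag Y_{va},\qquad\|X\|^2:=\langle X,X\rangle,
\]
with $v$ uniform. By eq.~(\ref{eq:solution}), a solution satisfies $(\mathsf AP)_{q\alpha}=\E_{u|q}Q_{u,\pi_{qu}(\alpha)}=P_{q\alpha}+(\mathsf CP)_{q\alpha}$. Its tensor power $P_{va}:=\bigotimes_jP_{q_ja_j}$ is therefore consistent.

Let $N$ be a power of two, and let ${\cal P}_N$ be the Pauli group on $\mathbb C^N$, including the phases $\pm1,\pm i$. For each $v$, label the answers $a$ by distinct elements of $\{1,\ldots,t^J\}$. Define
\begin{equation}\label{eq:M}
M(X):=\bigoplus_v\ \bigoplus_{g\in({\cal P}_N)^{t^J}}\ \sum_ag_a\otimes X_{va}.
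\end{equation}
For uniform $g$, the $g_a$ are independent unitaries of mean zero, so $\|M(X)\|_{(2)}=\|X\|$.

Let ${\cal K}$ be the set of positive semidefinite $n\times n$ matrices $\Gamma$ such that $\mathsf S\Gamma=\Gamma$ and, for each $v$, the block $(\Gamma_{va,va'})_{a,a'}$ is diagonal with trace one. This set is compact and convex. For $\Gamma\in{\cal K}$, write $\Gamma=\sum_cx^c(x^c)^\dag$ with linearly independent vectors $x^c$. They lie in the range of $\Gamma$, so they are consistent. The square matrices $M_c:=M(x^c)$ satisfy $\sum_cM_c^\dag M_c=\sum_cM_cM_c^\dag=I$, by the condition on the blocks. If $D$ is their size, then
\[
\ket{\psi_\Gamma}^{CBR}:=\sum_c\ket c\otimes(M_c\otimes I)\ket{\Phi^D}
\]
is a state with $\psi_\Gamma^R$ maximally mixed and $\dim B=D$. By eq.~(\ref{eq:flat}), $H_{\min}(\psi_\Gamma^{CR}|\psi_\Gamma^R)=0$. For this state, every operator (\ref{eq:F}) has the form
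\begin{equation}\label{eq:FM}
F=M(X),\quad\text{where }X_{va}=\sum_cx^c_{va}T_c\text{ is consistent}.
\end{equation}

We would like to take $\Gamma$ to be the Gram matrix of a solution, but we do not know that matrix in advance. We use instead a finite set ${\cal L}\subseteq{\cal K}$ with the following property:
\begin{equation}\label{eq:net}
\text{for each }\Gamma^0\in{\cal K}\text{ there is }\Gamma^1\in{\cal K}\text{ with }\Big(1-\frac1k\Big)\Gamma^0+\frac1k\Gamma^1\in{\cal L}.
\end{equation}
Such a set exists. If ${\cal K}$ is empty, take ${\cal L}$ empty. Otherwise, fix $\Gamma^*$ in the relative interior of ${\cal K}$. The point $(1-1/k)\Gamma^0+\Gamma^*/k$ serves a whole neighborhood of $\Gamma^0$ in ${\cal K}$, and finitely many such neighborhoods cover ${\cal K}$.

For a given size of ${\cal L}$, condition (\ref{eq:net}) is a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg theorem \cite{BPR}, we can decide whether it is satisfiable and, if so, compute an algebraic solution. Trying the sizes $0,1,2,\ldots$ produces ${\cal L}$. The list in Theorem~\ref{thm:states} is $\{\psi_\Gamma:\Gamma\in{\cal L}\}$, with algebraic factorizations $x^c$.

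\subsection{Exact merging when the machine halts}

\begin{Proposition}\label{prop:complete}
If the game has a solution, then for some $\Gamma\in{\cal L}$ the state $\psi_\Gamma$ has a one-way protocol with error zero and $K/L\leq1+n/k$.
\end{Proposition}

\begin{proof}
The Gram matrix of a family $X$ is the matrix with entries $\frac1L\Tr X_{va}X_{v'a'}^\dag$. Let the projectors $P_{va}$ have size $\ell$. Their Gram matrix $\Gamma^0$ lies in ${\cal K}$, and $M(P)$ is unitary.

Choose $\Gamma^1$ as in eq.~(\ref{eq:net}), and let $Y$ be a family of $n\times1$ matrices with Gram matrix $\Gamma^1$. The condition on the blocks of $\Gamma^1$ makes $M(Y)$ an isometry. Let $X_{va}$ be the direct sum of $k-1$ copies of $P_{va}$ and $\ell$ copies of $Y_{va}$. Then $L=k\ell$ and $K=(k-1+n)\ell$, the operator $M(X)$ is an isometry, and the Gram matrix of $X$ is an element $\Gamma$ of ${\cal L}$.

Fixing one matrix entry of $X$ gives a vector in the range of $\Gamma$. Hence $X_{va}=\sum_cx^c_{va}T_c$ for some matrices $T_c$. Since the $x^c$ are linearly independent, $\Tr T_cT_{c'}^\dag=L\delta_{cc'}$. Now replace $T_c$ by $UT_c$, where $U$ is a uniformly random Weyl operator on $\mathbb C^K$. We obtain $\E\,UT_cT_{c'}^\dag U^\dag=\delta_{cc'}I/\kappa$, while $F=(I\otimes U)M(X)$ is always an isometry. Proposition~\ref{prop:direct} applies with $d=0$.
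\end{proof}

\section{A Norm Inequality for Machines That Do Not Halt}\label{sec:sound}

\begin{Proposition}\label{prop:sound}
From ${\cal M}$ and $\delta$, one can compute parameters $\omega,J,N$ such that, if ${\cal M}$ does not halt, every consistent family $X$ of $K\times L$ matrices satisfies
\[
\|M(X)\|_{(1)}\leq\big(\mu(K/L)+\delta\big)\|X\|,
\]
for all $K$ and $L$.
\end{Proposition}

We will write the left hand side as $\langle Z,X\rangle$ and split $Z$ according to the size of its singular values. Each part needs a lemma. The first says that a family resembling a measurement is nearly orthogonal to all consistent families.

\begin{Lemma}\label{lem:large}
Suppose that the game has value at most $\omega$. If $\sum_a|H_{va}|\leq I$ and $\sum_a|H_{va}^\dag|\leq I$ for every $v$, then $\|\mathsf SH\|\leq\omega^{1/4}+2t/\sqrt J$.
\end{Lemma}

\begin{proof}
For fixed $v,v'$, put
\[
p_{aa'}:=\frac1L\Tr\big(|H_{va}|\,|H_{v'a'}|\big),\qquad
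p'_{aa'}:=\frac1L\Tr\big(|H_{va}^\dag|\,|H_{v'a'}^\dag|\big).
\]
These numbers are nonnegative, and $\sum_{a,a'}p_{aa'}\leq1$. Also $\sum_{a,a'}p'_{aa'}\leq\frac1L\sum_a\Tr|H_{va}^\dag|=\frac1L\sum_a\Tr|H_{va}|\leq1$. Inserting singular value decompositions and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:pp}
\frac1L\big|\Tr H_{va}^\dag H_{v'a'}\big|\leq\sqrt{p_{aa'}\,p'_{aa'}}.
\end{equation}
In particular, the left hand side sums to at most one over $a,a'$, and $\|H\|\leq1$.

The matrix $\bar{\mathsf C}$ is block diagonal in $v$. Its entries are at most $1/J$, because $\mathsf C_j$ connects only answers that differ in position $j$ and nowhere else. Its row sums are at most $t$, so the entries of $\bar{\mathsf C}^2$ are at most $t/J$. By eq.~(\ref{eq:pp}),
\[
\|\bar{\mathsf C}H\|^2=\langle H,\bar{\mathsf C}^2H\rangle\leq t/J .
\]

Next fix $j\neq j'$. Given $v$, draw $u_j$ conditioned on $q_j$, and then $q'_j$ conditioned on $u_j$. Do the same independently at position $j'$. Let $v'$ be $v$ with $q_j,q_{j'}$ replaced by $q'_j,q'_{j'}$. The number $\langle\mathsf A_jH,\mathsf A_{j'}H\rangle=\langle H,\mathsf A_j\mathsf A_{j'}H\rangle$ is the expectation of a sum of terms $\frac1L\Tr H_{va}^\dag H_{v'a'}$. Each pair $(a,a')$ occurs at most once in that sum, and only if
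\begin{equation}\label{eq:win}
\pi_{q_ju_j}(a_j)=\pi_{q'_ju_j}(a'_j).
\end{equation}
By eq.~(\ref{eq:pp}) and Cauchy--Schwarz, $|\langle\mathsf A_jH,\mathsf A_{j'}H\rangle|^2$ is at most the expected sum of $p_{aa'}$ over the pairs satisfying eq.~(\ref{eq:win}).

That expectation is at most the winning probability of the following strategy. The players receive $q_j$ and $u_j$. The second draws $q'_j$, and they generate the variables at all other positions from shared randomness. On a shared copy of $\Phi^L$, they measure $\{|H_{va}|\}_a$ and $\{|H_{v'a'}|^{\mathsf T}\}_{a'}$, completed arbitrarily to POVMs. They answer $a_j$ and $\pi_{q'_ju_j}(a'_j)$.

Hence $|\langle\mathsf A_jH,\mathsf A_{j'}H\rangle|\leq\sqrt\omega$. The $J$ terms with $j=j'$ are each at most $t^2$, so $\|\bar{\mathsf A}H\|^2\leq\sqrt\omega+t^2/J$. The triangle inequality finishes the proof.
\end{proof}

The second lemma says that small coefficients cannot produce an operator much closer to an isometry than a Gaussian matrix is.

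\begin{Lemma}\label{lem:small}
From a rational $\eta>0$, one can compute a rational $\sigma\in(0,1]$ and a power of two $N$ with the following property. Let $Z_a$ be finitely many $K\times L$ matrices with $\sum_aZ_a^\dag Z_a\leq I$ and $\|Z_a\|_\infty\leq\sigma$, and put $\zeta^2=\sum_a\|Z_a\|_{(2)}^2$. For independent uniform $g_a\in{\cal P}_N$,
\[
\E\Big\|\sum_ag_a\otimes Z_a\Big\|_{(1)}\leq\mu(K/L)\,\zeta+\eta .
\]
\end{Lemma}

\begin{proof}
We may assume $\zeta>0$. Note that $\zeta\leq1$, and write $\kappa=K/L$. For an $NK\times NL$ matrix $G$ and $z>0$, define
\[
\Lambda_z(G):=\frac1{NL}\ln\det\big(I+G^\dag G/z^2\big),\qquad\text{so that}\qquad
\|G\|_{(1)}=\frac1\pi\int_0^\infty\Lambda_z(G)\,dz .
\]

\emph{Step 1: passing to Gaussians.} We use Lindeberg's replacement method. Let $h_a$ be independent $N\times N$ matrices with independent centered complex Gaussian entries of variance $1/N$. The real and imaginary parts of the entries of $g_a$ and $h_a$ have the same joint moments up to order two. Moreover $\|g_a\|_{(3)}=1$, and $\E\|h_a\|_{(3)}^3\leq2$ because $\E\|h_a\|_{(4)}^4=2$.

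With $\hat G=\big(\begin{smallmatrix}0&G\\G^\dag&0\end{smallmatrix}\big)$, we have $NL\,\Lambda_z(G)=\ln\det(I+i\hat G/z)$. The third derivative of this function in a direction $Y$ is $2\Tr[((z+i\hat G)^{-1}i\hat Y)^3]$. By H\"older's inequality, its modulus is at most $4z^{-3}\Tr|Y|^3$. Replace the $g_a$ by the $h_a$ one at a time, expanding to second order in the term being replaced. This gives
\begin{equation}\label{eq:lind}
\Big|\E\Lambda_z\Big(\sum_ag_a\otimes Z_a\Big)-\E\Lambda_z\Big(\sum_ah_a\otimes Z_a\Big)\Big|
\leq\frac{4(1+2)}{6z^3}\sum_a\|Z_a\|_{(3)}^3\leq\frac{2\sigma}{z^3}.
\end{equation}

\emph{Step 2: the Gaussian case.} Let $G=\sum_ah_a\otimes Z_a$. Its $N$ block rows $G_j$, of size $K\times NL$, are independent. They satisfy $\E G_j^\dag G_j=\Omega/N$, where $\Omega:=I\otimes\sum_aZ_a^\dag Z_a\leq I$. Fix $\beta\in(0,1]$ and put
\[
A_j:=z^2I+\sum_{l\leq j}G_l^\dag G_l+\frac{N-j}N\beta\Omega,\qquad
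B_j:=A_j-G_j^\dag G_j=A_{j-1}-\frac\beta N\Omega .
\]
The matrix $B_j\geq z^2I$ is independent of $G_j$. Let $Y_j:=\frac\beta NB_j^{-1/2}\Omega B_j^{-1/2}$. From $\ln y\leq\beta y-1-\ln\beta$, we get
\[
\E[\ln\det A_j-\ln\det B_j]=\E\ln\det\big(I_K+G_jB_j^{-1}G_j^\dag\big)\leq K(\beta-1-\ln\beta)+\E\Tr Y_j .
\]
On the other hand, since $0\leq Y_j\leq I/(Nz^2)$,
\[
\ln\det A_{j-1}-\ln\det B_j=\Tr\ln(I+Y_j)\geq\Tr Y_j-\frac L{2Nz^4}.
\]
Subtract, sum over $j$, and bound $\ln\det A_0$ using concavity of the logarithm. The result is
\[
\E\Lambda_z(G)\leq\ln\Big(1+\frac{\beta\zeta^2}{z^2}\Big)+\kappa(\beta-1-\ln\beta)+\frac1{2Nz^4}.
\]
By eq.~(\ref{eq:shannon}) in Appendix~\ref{app:MP}, the minimum over $\beta$ of the first two terms is $\int\ln(1+\zeta^2w/z^2)\,d\nu_\kappa(w)$. This is nonnegative, and its integral over $z>0$ is $\pi\zeta\mu(\kappa)$.

\emph{Step 3: integrating.} For $z\geq z_0$, combine Step 2 with eq.~(\ref{eq:lind}). For $z<z_0$, concavity gives $\E\Lambda_z(\sum_ag_a\otimes Z_a)\leq\ln(1+z^{-2})$. Therefore
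\[
\E\Big\|\sum_ag_a\otimes Z_a\Big\|_{(1)}\leq\mu(\kappa)\zeta+\frac1\pi\Big(\int_0^{z_0}\ln(1+z^{-2})\,dz+\frac\sigma{z_0^2}+\frac1{6Nz_0^3}\Big).
\]
Choose first $z_0$, and then $\sigma$ and $N$, to make the last term at most $\eta$.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:sound}}
Take $\sigma$ and $N$ from Lemma~\ref{lem:small} with $\eta=\delta^2/4$. Set $\omega=(\sigma\delta/4)^4$, which determines the game and $t$. Then choose $J\geq(8t/\sigma\delta)^2$.

Let $U_v(g)$ be the partial isometry in the polar decomposition of $\sum_ag_a\otimes X_{va}$. Write ${\cal E}$ for the normalized partial trace over $\mathbb C^N$ followed by the average over $g$, and define
\[
Z_{va}:={\cal E}\big[(g_a^\dag\otimes I)U_v(g)\big].
\]
For any $K\times L$ matrices $Y_a$,
\begin{equation}\label{eq:dual}
\sum_a\frac1L\Tr Z_{va}^\dag Y_a=\E_g\frac1{NL}\Tr\Big[U_v(g)^\dag\sum_ag_a\otimes Y_a\Big].
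\end{equation}
In particular, $\|M(X)\|_{(1)}=\langle Z,X\rangle$.

Put $\Theta=U_v-\sum_ag_a\otimes Z_{va}$. Expanding ${\cal E}[\Theta^\dag\Theta]\geq0$ and ${\cal E}[\Theta\Theta^\dag]\geq0$ gives the Bessel inequalities
\[
\sum_aZ_{va}^\dag Z_{va}\leq{\cal E}[U_v^\dag U_v]\leq I,\qquad
\sum_aZ_{va}Z_{va}^\dag\leq{\cal E}[U_vU_v^\dag]\leq I .
\]
Split the singular value decomposition as $Z_{va}=Z^>_{va}+Z^\leq_{va}$, according to whether the singular value exceeds $\sigma$.

We have $\sigma|Z^>_{va}|\leq Z_{va}^\dag Z_{va}$, and similarly for the adjoints. So Lemma~\ref{lem:large} applies to $H=\sigma Z^>$. Since $\mathsf S$ is self-adjoint and $X$ is consistent,
\[
|\langle Z^>,X\rangle|=|\langle\mathsf SZ^>,X\rangle|\leq\frac1\sigma\Big(\omega^{1/4}+\frac{2t}{\sqrt J}\Big)\|X\|\leq\frac\delta2\|X\| .
\]

For the other part, fix $v$ and let $\zeta^2=\sum_a\|Z^\leq_{va}\|_{(2)}^2$. Taking $Y_a=Z^\leq_{va}$ in eq.~(\ref{eq:dual}) and applying Lemma~\ref{lem:small},
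\[
\zeta^2\leq\E\Big\|\sum_ag_a\otimes Z^\leq_{va}\Big\|_{(1)}\leq\mu(K/L)\zeta+\delta^2/4 .
\]
Thus $\zeta\leq\mu(K/L)+\delta/2$ for every $v$, and $|\langle Z^\leq,X\rangle|\leq(\mu(K/L)+\delta/2)\|X\|$. Adding the two bounds proves the claim.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:states}}
Fix $\omega,J,N$ as in Proposition~\ref{prop:sound}, and take an integer $k\geq n/\delta$. Part (a) is Proposition~\ref{prop:complete}. For (b), eq.~(\ref{eq:FM}) and Proposition~\ref{prop:sound} give $\|F\|_{(1)}\leq(\mu(\kappa)+\delta)\|F\|_{(2)}$ for one sender. We also have $\|F\|_{(1)}\leq\sqrt\kappa\|F\|_{(2)}$, because $F$ has rank at most $DK$. For $\psi^{\otimes m}$, the operator (\ref{eq:F}) is a tensor product of $m$ one-sender operators, and both norms are multiplicative. Apply Proposition~\ref{prop:converse} with $b=\prod_ib(\kappa_i)$.
\end{proofof}

\section{Limits on Computable Bounds}\label{sec:limits}

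\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\theta=m2^{-\Delta}$. Suppose first that $\Delta\leq\log(m/2\epsilon)-\epsilon$. Since $-\ln(1-y)\leq y+y^2$ for $0\leq y\leq1/2$,
\[
\theta\geq2\epsilon\,2^\epsilon>2\epsilon(1+\epsilon/2)\geq-4\ln(1-\epsilon/2).
\]
By eq.~(\ref{eq:mu}), $\mu(2^\Delta)^{2m}\leq e^{-\theta/4}<1-\epsilon/2$. By continuity, there is a rational $\delta\in(0,1)$ with
\[
\big(\mu(2^\Delta(1+\delta))+\delta\big)^{2m}<1-\epsilon/2 .
\]
Given ${\cal M}$, form the input $\psi^{\otimes m}$, with $E_i=\log(1+\delta)$, for each $\psi$ in the list of Theorem~\ref{thm:states}. If ${\cal M}$ halts, at least one of these inputs has answer \emph{yes}. Otherwise they all have answer \emph{no}. An algorithm for $\mathrm{Merge}(m,\Delta,\epsilon)$ could be run on them in parallel, until it accepts one or rejects all. This would decide the halting problem.

Now let $\gamma=\max\{2,4\gamma_0/\ln2\}$ and $\Delta>\log(m/2\epsilon)+\gamma\epsilon$. Decreasing $\Delta$ slightly, we may assume that $2^\Delta$ is rational. The test in the theorem asks whether finitely many algebraic matrices are positive semidefinite, so it is effective. Inputs with answer \emph{yes} pass it, by Proposition~\ref{prop:exact}. If an input passes, the costs $E_i+\Delta$ give $s(\cT)\geq\Delta|\cT|$. Since $\theta\leq2\epsilon\,2^{-\gamma\epsilon}\leq1$, Proposition~\ref{prop:random}(b) gives a protocol with error at most $\epsilon\,2^{-\gamma\epsilon}(1+4\gamma_0\epsilon)\leq\epsilon$. So inputs with answer \emph{no} fail the test.
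\end{proof}

\subsection{The total cost}

Let $E_\epsilon(\psi)$ be the infimum of the total cost $\sum_i\log\kappa_i$ over one-way protocols with error at most $\epsilon$.

\begin{Corollary}\label{cor:total}
Fix $m\geq1$ and $0<\epsilon\leq1/4$. No algorithm outputs, for every $m$-sender state $\psi$ with algebraic amplitudes, a rational number $h$ with
\[
E_\epsilon(\psi)-m\log\frac m{4\epsilon}\ \leq\ h\ \leq\ E_0(\psi).
\]
\end{Corollary}

\begin{proof}
Use the states $\psi^{\otimes m}$ of Theorem~\ref{thm:states}, with $\delta\leq\epsilon/(100m)$. If ${\cal M}$ halts, one of them has $E_0<m/4$. If it does not, error at most $\epsilon$ requires $\prod_ib(\kappa_i)^2\geq1-\epsilon/2\geq7/8$. As $(\mu(1)+\delta)^2(1+\delta)^{2m}<7/8$, every $\kappa_i$ exceeds one. Then $\ln b(\kappa_i)\leq\delta-1/(8\kappa_i)$ by eq.~(\ref{eq:mu}), so
\[
\sum_i\kappa_i^{-1}\leq8m\delta-4\ln(1-\epsilon/2)\leq2^{3/2}\epsilon .
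\]
The arithmetic--geometric mean inequality gives $E_\epsilon\geq m\log(m/\epsilon)-3m/2$, and hence $h\geq m/2$ for every state in the list. The values of $h$ would thus decide whether ${\cal M}$ halts.
\end{proof}

Since $E_\epsilon\leq E_0$, neither cost can be located algorithmically within an interval of length $m\log(m/4\epsilon)$. Taking $\epsilon$ small shows that $E_0$ cannot be computed to within any additive constant, even for $m=1$.

The corollary is tight up to $O(m)$ ebits. Indeed, the least total cost compatible with $s(\cT)\geq0$ is the value of a linear program. By Propositions~\ref{prop:exact} and~\ref{prop:random}, that value lies between $E_\epsilon-m\log(m/2\epsilon)-\gamma m\epsilon$ and $E_0$.

\subsection{Two-way protocols}

\begin{Corollary}\label{cor:twoway}
For each $m\geq1$, no algorithm distinguishes the $m$-sender states that have an exact one-way protocol of total cost at most $1/100$ from those for which every LOCC protocol of total cost at most $m/10$ has overlap at most $0.98^m$.
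\end{Corollary}

\begin{proof}
Take $\delta\leq1/(200m)$, so that $m\log(1+\delta)<1/100$. For $\kappa\geq1$, the function $\kappa^{-1/4}(1-1/(8\kappa))$ is decreasing, so $\kappa^{-1/4}b(\kappa)\leq7/8+\delta$. For $\kappa\leq1$, bounding a minimum by a geometric mean gives $\kappa^{-1/4}b(\kappa)\leq\sqrt{\mu(1)+\delta}$. Both bounds are below $0.93$. If ${\cal M}$ does not halt, Theorem~\ref{thm:states} therefore gives $f\leq0.93^m\,2^{3E/4}$ at total cost $E$. This is at most $0.98^m$ when $E\leq m/10$. We conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{A common overhead for all subsets}

Eq.~(\ref{eq:DH}) asks for the same slack on every subset. Our examples show that such a slack has to grow linearly with $m$, however much entanglement is borrowed.

\begin{Corollary}
Fix $0<\epsilon<2$. The overhead $4\log(1/\epsilon)+2m+8$ in eq.~(\ref{eq:DH}) can be replaced by $\log(1/\epsilon)+m+1$. For one-way protocols and large $m$, it cannot be replaced by $0.47m$.
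\end{Corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:random}(a). For the second, choose $\delta$ with $2^{0.47}(\mu(1)+\delta)^2<1$. Some machine that does not halt has a nonempty list, since otherwise emptiness would decide halting. Take $\psi$ from that list. Tensor $\psi^{\otimes m}$ with a GHZ state of local dimension $r=\lceil2^{0.47m}\rceil$, shared by the senders and Bob. At cost zero, $s(\cT)=\log r$ for every nonempty $\cT$.

The operators (\ref{eq:F}) are now $F=\sum_{l=1}^r\ket l\otimes F_l$, where each $F_l$ is a product of $m$ one-sender operators. Hence
\[
\|F\|_{(1)}\leq(\mu(1)+\delta)^m\sum_l\|F_l\|_{(2)}\leq\sqrt r\,(\mu(1)+\delta)^m\|F\|_{(2)} .
\]
By Proposition~\ref{prop:converse}, the overlap tends to zero as $m$ grows, uniformly in the choice of $K_i=L_i$.
\end{proof}

\section{Discussion}

We have compared the min-entropy conditions of \cite{DH} with all other computable necessary conditions for exact one-way merging. Passing the min-entropy test guarantees error $\epsilon$ after $\log(m/2\epsilon)+O(\epsilon)$ ebits are added per sender. In the worst case, no computable test improves on this by more than $O(\epsilon)$ ebits per sender. The min-entropy test is effective because it looks only at the state. The true cost also depends on which matrix equations can be solved on a borrowed entangled system of unbounded size.

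Unlimited borrowing is essential to our argument. The protocol of Proposition~\ref{prop:complete} borrows enough entanglement to hold a solution of the game, and the theorems say nothing about protocols with a prescribed bound on the $K_i$. They are also compatible with the formula for i.i.d.\ rates, where the overhead is negligible.

Two questions are not settled by these results. One is the exact threshold at a fixed error, which we have located only to within $O(\epsilon)$. The other is the size of the undecidable gap when Bob may reply. Corollary~\ref{cor:twoway} shows that it is at least linear in $m$, while Propositions~\ref{prop:exact} and~\ref{prop:random} bound it by $m\log(m/\epsilon)+O(m)$.

\appendix

\section{Facts About the Marchenko--Pastur Law}\label{app:MP}

The following is standard; see \cite{TV}. For $y>0$, the transform $\chi(y)=\int(w+y)^{-1}d\nu_\kappa(w)$ satisfies $1/\chi=y+1/(1+\chi/\kappa)$. It follows that
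\begin{equation}\label{eq:shannon}
\int\ln(1+w/y)\,d\nu_\kappa(w)=\min_{0<\beta\leq1}\big[\ln(1+\beta/y)+\kappa(\beta-1-\ln\beta)\big].
\end{equation}
Indeed, the bracket is convex in $\ln\beta$ and stationary at $\beta=1/(1+\chi/\kappa)$. Both sides then have derivative $\chi-1/y$ in $y$, and both vanish as $y\to\infty$.

The right hand side is continuous and nondecreasing in $\kappa$, and is at most $\ln(1+1/y)$. Setting $y=z^2$ and integrating over $z>0$ gives $\pi\mu(\kappa)$. So $\mu$ is continuous and nondecreasing.

For $\lambda=1/\kappa\leq1$, the substitution $w=|1+\sqrt\lambda e^{i\varphi}|^2$ in the Marchenko--Pastur density gives
\[
\mu(\kappa)=\frac2\pi\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{|1+\sqrt\lambda e^{i\varphi}|}.
\]
At $\lambda=1$, this equals $8/(3\pi)$. For $\lambda<1$, expanding with $e_j=\binom{-1/2}j$ gives
\[
\mu(\kappa)=1+\sum_{j\geq1}(e_j^2-e_{j-1}e_{j+1})\lambda^j .
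\]
The ratios $|e_j/e_{j-1}|=1-1/(2j)$ increase, so every coefficient in the sum is negative. The first is $-1/8$, which proves eq.~(\ref{eq:mu}).

\section{Proof of Lemma~\ref{lem:game}}\label{app:games}

We use two known theorems.

The first is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}; see also Theorem 2.31 of \cite{BCV}. From ${\cal M}$ one can compute a two-player game, with a rational distribution of questions $(x,y)$, that has the following properties. If ${\cal M}$ does not halt, its entangled value is at most $1/2$. If ${\cal M}$ halts, there are projective measurements $\{A^x_a\}$ and $\{B^y_b\}$ on one finite dimensional space such that, for every $(x,y)$ of positive probability, $A^x_a$ and $B^y_b$ commute, and $A^x_aB^y_b=0$ whenever $(a,b)$ is rejected. These measurements are the perfect projective, consistent and commuting strategy of \cite{MIP}, restricted to the support of the reduced state.

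The second is Theorem 1 of Dinur, Steurer and Vidick \cite{DSV}. There are constants $c_1,c_2>0$ such that, if a projection game has value $1-\eta$, its $r$-fold parallel repetition has value at most $(1-c_1\eta^{c_2})^{r/2}$.

\medskip
\begin{proof}
We may assume that every question pair of positive probability has an accepted pair of answers. Otherwise ${\cal M}$ does not halt, and we use instead the game in which each player must guess the other's uniformly random bit.

Apply the usual oracularization. The first player receives $q=(x,y)$ and answers with an accepted pair $(a,b)$. The second receives $x$ or $y$, each with probability $1/2$ and marked as such, and must reproduce the corresponding answer. If ${\cal M}$ halts, the projectors $A^x_aB^y_b$, $A^x_a$ and $B^y_b$ form a solution.

Suppose that a strategy for the new game loses with probability $\eta$. By dilation, we may assume that it uses a state $\ket\vartheta$ and projective measurements $P^{xy}_{ab}$, $Q^x_a$, $Q^y_b$, with $P^{xy}_{ab}=0$ for rejected pairs. Put $P^{xy}_{a\cdot}=\sum_bP^{xy}_{ab}$. Then
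\[
\E\sum_a\big\|(P^{xy}_{a\cdot}\otimes I-I\otimes Q^x_a)\ket\vartheta\big\|^2\leq4\eta,
\]
and similarly for the other marginal. In the original game, let the first player draw $y'$ conditioned on $x$ and measure $P^{xy'}_{a\cdot}$, and let the second measure $Q^y_b$. Consider the four families of vectors
\[
(P^{xy'}_{a\cdot}\otimes Q^y_b)\ket\vartheta,\quad
(I\otimes Q^y_bQ^x_a)\ket\vartheta,\quad
(P^{xy}_{a\cdot}\otimes Q^y_b)\ket\vartheta,\quad
(P^{xy}_{ab}\otimes I)\ket\vartheta .
\]
Consecutive families are within $2\sqrt\eta$ in the norm $(\E\sum_{a,b}\|\cdot\|^2)^{1/2}$. The last vanishes on rejected pairs, so this strategy loses the original game with probability at most $36\eta$. If ${\cal M}$ does not halt, the new game therefore has value at most $71/72$.

Parallel repetition lowers this bound to $\omega$, and tensor powers of a solution solve the repeated game. Finally, replace each question $q$ by a number of copies proportional to its probability. This makes $q$ uniform and changes neither the value nor the existence of a solution.
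\end{proof}

\begin{thebibliography}{99}
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. \emph{Commun. Math. Phys.} 269, 107 (2007).
\bibitem{Berta} M. Berta. Single-shot quantum state merging. arXiv:0912.4495.
\bibitem{DH} N. Dutil and P. Hayden. One-shot multiparty state merging. arXiv:1011.1974.
\bibitem{CW} P. Colomer and A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.
\bibitem{CGB} H.-C. Cheng, L. Gao and M. Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056.
\bibitem{Sen} P. Sen. Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping. arXiv:2410.17893.
\bibitem{ABJT} A. Anshu, M. Berta, R. Jain and M. Tomamichel. Partially smoothed information measures. \emph{IEEE Trans. Inf. Theory} 66, 5022 (2020).
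\bibitem{BCY} M. Berta, H.-C. Cheng and Y. Yao. Tight any-shot quantum decoupling. arXiv:2602.17430.
\bibitem{BCRT} M. Berta, H.-C. Cheng, R. Rubboli and M. Tomamichel. Strong converse exponent of quantum state merging. arXiv:2608.27202.
\bibitem{YM} H. Yamasaki and M. Murao. Quantum state merging for arbitrarily small-dimensional systems. arXiv:1806.07875.
\bibitem{GW} M. Gregoratti and R. F. Werner. Quantum lost and found. \emph{J. Mod. Opt.} 50, 915 (2003).
\bibitem{SVW} J. A. Smolin, F. Verstraete and A. Winter. Entanglement of assistance and multipartite state distillation. arXiv:quant-ph/0505038.
\bibitem{LW} C. D.-Y. Lee and J. Watrous. Detecting mixed-unitary quantum channels is NP-hard. arXiv:1902.03164.
\bibitem{HM} U. Haagerup and M. Musat. An asymptotic property of factorizable completely positive maps and the Connes embedding problem. \emph{Commun. Math. Phys.} 338, 721 (2015).
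\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\bibitem{BMZ} A. Bhattacharyya, A. Mehta and Y. Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12 (2016).
\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13 (2017).
\bibitem{Khot} S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{Proc. 43rd FOCS} (2002).
\bibitem{CMPS} E. Culf, K. Mastel, C. Paddock and T. Spirig. The quantum smooth label cover problem is undecidable. arXiv:2510.03477.
\bibitem{BKS} A. S. Bandeira, C. Kennedy and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.} 160, 433 (2016).
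\bibitem{Nielsen} M. A. Nielsen. Conditions for a class of entanglement transformations. \emph{Phys. Rev. Lett.} 83, 436 (1999).
\bibitem{Buchholz} A. Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 1 (2001).
\bibitem{MS} J. A. Mingo and R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{TV} A. M. Tulino and S. Verd\'u. \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\bibitem{BCV} L. Bowen, M. Chapman and T. Vidick. The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.
\bibitem{DSV} I. Dinur, D. Steurer and T. Vidick. A parallel repetition theorem for entangled projection games. arXiv:1310.4113.
\end{thebibliography}

\end{document}
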